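\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{tet}{Theorem}[section]
\newtheorem{lem}[tet]{Lemma}
\newtheorem{prop}[tet]{Proposition}
\newtheorem{cor}[tet]{Corollary}
\newtheorem{exa}[tet]{Example}
\newtheorem{ques}[tet]{Open Question}

\newcommand{\pr}{\noindent{\bf Proof.\ }}
\newcommand{\fin}{\hfill$\Box$\medskip}
\newcommand{\PRO}{\textit{PRO3}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\cK}{\mathcal K}
\newcommand{\sy}[1]{\mathit{#1}}
\newcommand{\imp}{\Rightarrow}

\title{On uniformly halting saturation for term equation systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V\'agv\"olgyi's semi-decision procedure \PRO\ for the ground word problem is the
symmetric case of equality saturation. We call a system uniformly halting if
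saturation stops on every finite e-graph. We show that a uniform ground word
problem is decidable if and only if \PRO\ solves it with one fixed uniformly
halting system. The system may use auxiliary symbols, and one ground equation is
added for each subterm of the input. With one-way rules these equations are not
needed, and polynomially many rounds can be achieved exactly for the problems in
2-EXPTIME. We also show that uniform halting is $\Pi^0_2$-complete, even for
equations between unary terms. This settles a question of Suciu, Wang, and Zhang.
\end{abstract}

Keywords: term equation systems; ground word problem; equality saturation;
congruence closure; termination

\section{Introduction}

A term equation system (TES) is variable preserving if the two sides of each
equation have the same set of variables. V\'agv\"olgyi \cite{vag} gave a
semi-decision procedure \PRO\ for the ground word problem of such a TES $E$.
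Given ground terms $p$ and $q$, it collects the ground instances of equations
that apply to a term already known to equal $p$, completes them by Snyder's
algorithm \cite{sny}, and repeats. It treats $q$ in the same way. The answer is
`yes' when the collected equations prove $p\approx q$, and `no' when one of the
two collections stops growing without such a proof. The same iteration, with any
term rewriting system (TRS) in place of $E\cup E^{-1}$, is now called equality
saturation \cite{tstl,swz}. Its states are called e-graphs, and we call its steps
rounds.

Saturation often runs forever, even on an easy theory. Associativity,
commutativity, and the ground equation $a+b\approx a$ are enough for this. The
systems on which one can rely are the \emph{uniformly halting} ones, for which
saturation stops on every finite e-graph. For such a TES, \PRO\ halts whatever
ground equations are added. V\'agv\"olgyi left open for which problems his method
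is efficient. We determine which problems uniformly halting systems can solve,
how many rounds they need, and how hard it is to recognize them.

Let $\cK$ be any class of algebras over a ranked alphabet $\Sigma$. Its
\emph{uniform ground word problem} asks, for a finite set $G$ of ground equations
and ground terms $p,q$, whether every member of $\cK$ satisfying $G$ satisfies
$p\approx q$. We measure an instance by the number $n$ of classes in its e-graph.
Our results are the following.

$\bullet$ The problem is decidable if and only if \PRO\ solves it with a fixed
uniformly halting variable preserving TES over a larger alphabet
(Theorem~\ref{main}). The input $G,p,q$ is not encoded. We only add one ground
equation for each of its subterms, declaring that subterm to be of interest. Some
such device is necessary (Example~\ref{ac}). For a TRS the same holds without
declarations.

$\bullet$ If the problem is solvable in time $T(n)$, then these systems can be
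chosen to stop on inputs over $\Sigma$ after $O(n^K+\log\log T(n+1))$ rounds,
where $K$ depends only on $\Sigma$. Conversely, $r(n)$ rounds of a TRS can be
carried out in time $n^{2^{O(r(n))}}$. Hence uniformly halting TRSs with
auxiliary symbols solve in polynomially many rounds exactly the uniform ground
word problems in 2-EXPTIME (Theorem~\ref{rounds}).

$\bullet$ Uniform halting is $\Pi^0_2$-complete, even for variable preserving
TESs over unary symbols and one constant (Theorem~\ref{pi2}). Suciu, Wang, and
Zhang \cite{swz} proved that termination of equality saturation on all e-graphs
is undecidable, and left its exact complexity open.

The difficulty is that saturation is monotone. It cannot test that two classes
are different. Whatever it does on a large e-graph, it also does on every
quotient of that e-graph, however small. Moreover, it has to stop on e-graphs in
which the auxiliary symbols are used in a meaningless way. Our systems overcome
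this by identifying classes: a computation that rests on a refuted assumption is
collapsed to a point. The closest earlier result is the theorem of Bourgaux et
al.\ \cite{bckrt} on the standard chase, a procedure that is not monotone.

Section~\ref{prel} fixes the notation. In Section~\ref{prog} we solve the word
problem by a program of Horn clauses. In Section~\ref{tes} we turn the program
into a TES and prove the first two results. Section~\ref{hard} contains the third
one. In Section~\ref{comp} we compare the results with earlier work and say which
ideas are borrowed. Section~\ref{concl} lists open questions.

\section{Preliminaries}\label{prel}

We follow \cite{baanip} for terms and rewriting. Alphabets, TESs, and TRSs are
finite. A GTES is a TES without variables. In a rule $l\to r$ every variable of
$r$ occurs in $l$. We allow $l$ to be a variable.

{\bf E-graphs.}
A \emph{structure} is a set with partial operations and, possibly, relations. Its
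\emph{facts} are its \emph{entries} $g(a_1,\dots,a_k)=a$ and its tuples
$S(a_1,\dots,a_k)$. A homomorphism is a map that preserves facts. An
\emph{e-graph} is a nonempty structure in which every element is the value of a
ground term. Relations occur only in the auxiliary program of
Section~\ref{prog}. For e-graphs we write $\bA\le\bB$ if there is a homomorphism
from $\bA$ to $\bB$. It is unique, so $\bA\le\bB\le\bA$ implies $\bA\cong\bB$.

For a GTES $G$ and ground terms $p,q$, the e-graph $\bA(G,p,q)$ consists of the
$\leftrightarrow^*_G$-classes of the subterms of $G,p,q$, with the entry given by
each subterm. We put $\bA(p)=\bA(\emptyset,p,p)$.

{\bf Saturation.}
A \emph{clause} has the form $B\imp H$. The body $B$ is a list of atoms
$g(\bar x)=y$ and $S(\bar x)$ whose arguments are variables. Nested terms in a
body abbreviate such lists. The head $H$ is a list of atoms $s=t$ and $S(\bar t)$
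whose variables occur in $B$. An atom holds only if its terms are defined. A
\emph{program} is a finite set of clauses. A rule $l\to r$ is treated like a
clause with body ``$l$ is defined'' and head $l=r$. A variable preserving TES $E$
is treated as the TRS $E\cup E^{-1}$. A \emph{model} is a structure in which the
head holds whenever the body does.

A \emph{round} takes all instances whose bodies hold in the current e-graph. It
adds the missing subterms of their heads, imposes the heads, and forms the
congruence closure. Let $\bA_i$ be the result of $i$ rounds on $\bA$, and let
$\bA_\infty$ be the direct limit. Saturation \emph{stops within $i$ rounds} if
$\bA_i$ is a model. A TRS or a variable preserving TES is \emph{uniformly
halting} if saturation stops on every finite e-graph over its alphabet.

By induction, $\bA\le\bB$ implies $\bA_i\le\bB_i$. The limit $\bA_\infty$ is a
model, and $\bA_\infty\le\bM$ for every model $\bM\ge\bA$. The images in
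$\bA_\infty$ of the elements and facts of $\bA$ are called \emph{old}. Every
other element or fact is first added for an instance whose body was present
before that round. The last assertion of the next lemma is the Finite Convergence
Lemma of \cite{swz}.

\begin{lem}\label{conv}
Let $\bA$ be a finite e-graph. If an e-graph $\bM$ is a model and
$\bA\le\bM\le\bA_i$, then $\bA_i\cong\bM$. Saturation of $\bA$ stops if and only
if $\bA_\infty$ is finite.
\end{lem}
\pr We have $\bA_i\le\bM\le\bA_i$. If $\bA_\infty$ is finite, name its elements
by ground terms. Its facts become finitely many ground atoms, which all hold in
some $\bA_i$. Then $\bA_\infty\le\bA_i$. The converse is clear. \fin

{\bf Procedure \PRO.}
Let $E$ be variable preserving. On the input $E,p,q$, procedure \PRO\ computes
GTESs $P_1,P_2,\dots$ from $p$. It passes from $P_i$ to $P_{i+1}$ by adding the
ground instances of $E\cup E^{-1}$ that are not yet provable and whose left-hand
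sides occur in terms $P_i$-equivalent to $p$. So the $P_i$-classes of the
subterms of these terms form the e-graph $\bA(p)_i$, and nothing is added exactly
when $\bA(p)_i$ is a model. The same is done for $q$. The procedure halts when it
has proved $p\approx q$, or one step after either saturation stops. If it halts,
its answer is `yes' if and only if $p\leftrightarrow^*_Eq$
\cite[Section~5]{vag}.

\begin{lem}\label{sym}
Let $E$ be a variable preserving TES.

(a) If $t$ is defined in a model of $E$ and $t\leftrightarrow^*_Et'$, then $t'$
is defined there and has the same value.

(b) If $E$ is uniformly halting, then \PRO\ halts on $E\cup G,p,q$ for every GTES
$G$ and all ground terms $p,q$ over its alphabet.
\end{lem}
\pr Part (a) follows by induction on the length of the conversion. For (b), let
$\bB$ be the limit of $\bA(p)$ under $E\cup G$, and let $\bC$ be the limit of
$\bA(G,p,q)$ under $E$. Then $\bC$ is a finite model of $E\cup G$, so
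$\bB\le\bC$. Terms with the same value in $\bC$ are convertible by $E\cup G$. By
(a), the homomorphism is injective. Hence $\bB$ is finite. \fin

{\bf Word problems.}
Let $\cK$ be a class of total $\Sigma$-algebras. Two elements of a finite e-graph
$\bA$ over $\Sigma$ are \emph{$\cK$-equal} if every homomorphism from $\bA$ to a
member of $\cK$ identifies them. The values of $p$ and $q$ in $\bA(G,p,q)$ are
$\cK$-equal exactly when every member of $\cK$ satisfying $G$ satisfies
$p\approx q$. In this case we write $G\models_\cK p\approx q$. Every finite
e-graph over $\Sigma$ has the form $\bA(G,p,q)$. So the uniform ground word
problem of $\cK$ is the problem of deciding $\cK$-equality. It is \emph{solvable
in time $T$} if a deterministic Turing machine solves it in $T(n)$ steps on
e-graphs with at most $n$ elements. We assume that $T$ is nondecreasing and
$T\ge4$. Adding to $\cK$ all finite products of its members, including the
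one-element algebra, does not change the problem. We assume that this has been
done.

\begin{exa}\label{ac}{\em
Let $\Sigma=\{a,b,+\}$, let $\cK$ be the class of commutative semigroups, and let
$G=\{a+b\approx a\}$. Suppose that $E$ is a variable preserving TES over any
larger alphabet, and that $E\cup G$ proves a ground equation over $\Sigma$ exactly
when $G$ implies it in $\cK$. Then $a$ is convertible to $a+(b+\dots+b)$. By
Lemma~\ref{sym}(a), the limit of $\bA(a)$ contains the distinct elements
$b$, $b+b,\dots$. Thus auxiliary symbols alone do not make saturation stop.
\hfill$\Box$}
\end{exa}

\section{A program for the uniform ground word problem}\label{prog}

In this section the uniform ground word problem of $\cK$ is solvable in time $T$.
Let $K\ge2$ be larger than every rank in $\Sigma$. We construct a program $\Pi$
that identifies exactly the $\cK$-equal elements. It argues by cases. Each case
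is a set of assumptions, and in each case a machine checks whether the
assumptions can hold.

{\bf Literals and codes.}
A \emph{literal} over a set $A$ is an expression $x\approx y$ or
$f(x_1,\dots,x_k)\approx y$, with $f\in\Sigma$ and $x,x_i,y\in A$, or the negation
of one. A set $w$ of literals is \emph{complete} if it contains $\lambda$ or
$\neg\lambda$ for every $\lambda$. It is \emph{plain} if it contains no pair
$\lambda,\neg\lambda$ and no literal $\neg(x\approx x)$. It is \emph{satisfiable}
if some map from $A$ to a member of $\cK$ makes all its literals true. If $A$ is
the carrier of an e-graph and the map can be chosen to be a homomorphism, then
$w$ is \emph{realizable}. Finally, $w$ is \emph{generated} if every element of $A$
can be reached from the constants by the positive literals $f(\bar x)\approx y$
of $w$.

Let $w$ be complete and plain over a linearly ordered set with $m\ge1$ elements.
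Its \emph{code} has one letter for each $K$-tuple $\bar x$, in lexicographic
order. The letter gives the signs in $w$ of $x_1\approx x_2$ and of
$f(x_1,\dots,x_k)\approx x_{k+1}$ for all $f\in\Sigma$. Let $\Lambda$ be the set
of codes of those $w$ that are generated and not satisfiable.

Membership of a code in $\Lambda$ is decidable in time polynomial in $m+T(m+1)$.
Indeed, the congruence closure of the positive literals of a generated $w$ is an
e-graph with at most $m$ elements. Since $\cK$ is closed under finite products,
$w$ is unsatisfiable if and only if the two sides of some negative literal are
$\cK$-equal. Each such test needs at most one more element.

We fix a one-tape machine that decides $\Lambda$ on all words, within such a
polynomial bound on codes. We view it as a cellular automaton with local map
$\delta$ on the cells $0,1,2,\dots$. Cell $-1$ always holds the state
$\sy{border}$. At time $0$ the cells hold the input $v$ followed by the state
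$\sy{blank}$. Cell $0$ holds neither $\sy{yes}$ nor $\sy{no}$ before some time
$\tau(v)$, and holds the answer from then on.

{\bf The program.}
Besides $\Sigma$, the program $\Pi$ uses a unary relation $D$ for the input
elements, constants $o$ and $\bot$, and \emph{local} symbols. The first argument
of a local symbol is called its \emph{world}. Each of its other places is an
\emph{input place} or a \emph{work place}. The input places are those filled below
by the variables $x,y$, with or without indices.

A world stands for a set of literals. The world $o$ is the empty set, and $\bot$
stands for all refuted sets. The local relation $W$ holds the worlds. For each
shape and sign of a literal there is a local function symbol. We write $w\lambda$
for its value on $w$ and the arguments of $\lambda$. Whenever $\lambda$ occurs in
a clause, the body is understood to require $D$ of its arguments. We write
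$w\Vdash\lambda$ for the atoms $W(w)$, $w\lambda=w$.

\begin{itemize}
\item[(C1)] $f(\bar x)=y\imp D(x_1),\dots,D(x_k),D(y)$ for $f\in\Sigma$;
\quad $\imp W(o)$.
\item[(C2)] $W(w)\imp W(w\lambda),\ w\lambda\lambda=w\lambda,\
w\lambda\mu=w\mu\lambda$.
\item[(C3)] $w\Vdash\neg(x\approx x)\imp w=\bot$;\quad
$f(\bar x)=y,\ w\Vdash\neg(f(\bar x)\approx y)\imp w=\bot$.
\item[(C4)] $w\Vdash x_i\approx y_i$ for all $i$,
$\ w\Vdash\lambda(\bar x),\ w\Vdash\neg\lambda(\bar y)\imp w=\bot$.
Here $\lambda$ has either sign.
\item[(C5)] $W(w),\ w\lambda=\bot,\ w(\neg\lambda)=\bot\imp w=\bot$.
\item[(C6)] $o(\neg(x\approx y))=\bot\imp x=y$.
\item[(C7)] Every entry of a local function with world $\bot$ has value $\bot$.
Every local function is defined, and every local relation holds, when its world
and its work places are $\bot$ and its input places satisfy $D$.
\end{itemize}

In all remaining clauses the body contains $W(w)$, and every new symbol is local
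with world $w$. We omit both from the notation. The next clauses build lists of
elements that $w$ assumes to be distinct, and write down their codes. The term
$\ell x$ denotes the list $\ell$ extended by $x$.

\begin{itemize}
\item[(C8)] $\imp\sy{List}(\sy{nil})$;\quad
$D(x)\imp\sy{Free}(\sy{nil},x)$;

$\sy{List}(\ell),\sy{Free}(\ell,x),D(x)\imp\sy{List}(\ell x)$.
\item[(C9)] With $\ell x=\ell'$ in the body:

$\imp\sy{In}(\ell',x),\sy{Last}(\ell',x)$;\quad
$\sy{nil}=\ell\imp\sy{First}(\ell',x)$;

$\sy{Last}(\ell,y)\imp\sy{Adj}(\ell',y,x)$;\quad
$\sy{Free}(\ell,y),\ w\Vdash\neg(y\approx x)\imp\sy{Free}(\ell',y)$;

$S(\ell,\bar y)\imp S(\ell',\bar y)$ for $S=\sy{In},\sy{First},\sy{Adj}$.
\item[(C10)] Let $\bar x$ be a $K$-tuple of members of $\ell$, let $a$ be a code
letter, and let $w\Vdash\lambda$ for all literals that $a$ prescribes for
$\bar x$. Then $\sy{Step}_a(\sy{pos}(\ell,\bar x),z)$ holds. Here
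$z=\sy{pos}(\ell,\bar y)$ if $\bar y$ is the lexicographic successor of $\bar x$,
and $z=\sy{end}$ if $\bar x$ is the last tuple. For each $a$ these are $K+1$
clauses, written with $\sy{In},\sy{First},\sy{Last},\sy{Adj}$.
\item[(C11)] $\imp\sy{Full}(\sy{end})$;\quad
$\sy{Step}_a(z,z'),\sy{Full}(z')\imp\sy{Full}(z)$.
\end{itemize}

For a code starting at the position $u$ we build a sequence of \emph{levels}. The
fact $\sy{Lev}(u,t,z)$ says that level $t$ points to the position $z$. The pointer
runs through the code again and again until the automaton has answered. Each
level has a chain of \emph{numerals} from $\sy{lo}(t)$ to $\sy{hi}(t)$, which serve
as times and as cell numbers. The term $k_c$ represents the state $c$.

\begin{itemize}
\item[(C12)] $\sy{First}(\ell,x),\ \sy{pos}(\ell,x,\dots,x)=u,\ \sy{Full}(u)\imp$

$\sy{Lev}(u,\sy{base}(u),u),\ \sy{hi}(\sy{base}(u))=\sy{lo}(\sy{base}(u))$.
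\item[(C13)] $\sy{Lev}(u,t,z),\sy{Step}_a(z,z')\imp\sy{Lev}(u,t^+,z')$.
\item[(C14)] $\sy{Lev}(u,t,\sy{end}),\ \sy{cell}(\sy{hi}(t),\sy{lo}(t))=k_c
\imp\sy{Lev}(u,t^+,u)$ for $c\ne\sy{yes},\sy{no}$.
\item[(C15)] $\sy{Lev}(u,t,z)\imp\sy{Num}(t,\sy{lo}(t))$. With $t^+=t'$ in the
body:

$\sy{Num}(t,i),\sy{Num}(t,j)\imp\sy{Num}(t',\langle i,j\rangle)$;

$\imp\sy{Succ}(t',\sy{lo}(t'),\langle\sy{lo}(t),\sy{lo}(t)\rangle),\
\sy{hi}(t')=\langle\sy{hi}(t),\sy{hi}(t)\rangle$;

$\sy{Num}(t,i),\sy{Succ}(t,j,j')\imp
\sy{Succ}(t',\langle i,j\rangle,\langle i,j'\rangle)$;

$\sy{Succ}(t,i,i')\imp
\sy{Succ}(t',\langle i,\sy{hi}(t)\rangle,\langle i',\sy{lo}(t)\rangle)$.
\item[(C16)] $\imp\sy{tr}(k_c,k_d,k_e)=k_{\delta(c,d,e)},\
\sy{sym}(\sy{end})=k_{\sy{blank}},\ \sy{nxt}(\sy{end})=\sy{end}$;

$\sy{Step}_a(z,z')\imp\sy{sym}(z)=k_a,\ \sy{nxt}(z)=z'$.
\item[(C17)] With $\sy{Lev}(u,t,z)$ in the body:

$\imp\sy{ptr}(\sy{lo}(t))=u,\ \sy{lft}(\sy{lo}(t))=\sy{out},\
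\sy{rgt}(\sy{hi}(t))=\sy{out}$;

$\sy{Succ}(t,i,j)\imp\sy{rgt}(i)=j,\ \sy{lft}(j)=i,\
\sy{ptr}(j)=\sy{nxt}(\sy{ptr}(i))$;

$\sy{Num}(t,i)\imp\sy{cell}(\sy{lo}(t),i)=\sy{sym}(\sy{ptr}(i)),\
\sy{cell}(i,\sy{out})=k_{\sy{border}}$;

$\sy{Succ}(t,i,i'),\sy{Num}(t,j)\imp$

\qquad$\sy{cell}(i',j)=\sy{tr}(\sy{cell}(i,\sy{lft}(j)),\sy{cell}(i,j),
\sy{cell}(i,\sy{rgt}(j)))$.
\item[(C18)] The relation $\prec$ is transitive, and $z\prec z'$ holds if
$\sy{Step}_a(z,z')$ or $z^+=z'$.
\item[(C19)] $\sy{Lev}(u,t,z),\sy{Num}(t,i),\
\sy{cell}(i,\sy{lo}(t))=k_{\sy{yes}}\imp w=\bot$.
\end{itemize}

The last clauses are guards against meaningless facts.

\begin{itemize}
\item[(C20)] $\sy{Free}(\ell,x),\sy{In}(\ell,x)\imp w=\bot$;\quad
$z\prec z\imp w=\bot$;

$\sy{Lev}(u,t,z),\sy{Num}(t,i),\ \sy{cell}(i,\sy{lo}(t))=k_{\sy{no}},\
\sy{cell}(\sy{hi}(t),\sy{lo}(t))=k_c\imp w=\bot$\\
for $c\ne\sy{yes},\sy{no}$.
\end{itemize}

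We first prove a strong form of termination. Let $F$ be a set of facts of a model
of $\Pi$. Its \emph{closure} is the least set of facts of this model that contains
$F$ and has the following property. If it contains the body of an instance of a
clause, then it contains the tuples of the head and the entries of all subterms of
the head. The closure is again a model.

\begin{lem}\label{locfin}
In any model of $\Pi$, the closure of a finite set $F$ of facts is finite.
\end{lem}
\pr We work in the closure, and call the elements occurring in $F$ old. No clause
adds a $\Sigma$-entry, so $D$ holds only of old elements. Every element of $W$ has
the form $w_0\lambda_1\cdots\lambda_j$, where $w_0$ is old, $o$, or $\bot$, all
prefixes lie in $W$, and the literals are over $D$. By (C2), it depends only on
$w_0$ and the set of these literals. So $W$ is finite. By (C7), the facts of
(C8)--(C20) with world $\bot$ involve only old elements and $\bot$. It remains to
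consider one world $w\ne\bot$ in $W$. No body of (C19) or (C20) holds for it.

\emph{Lists.} Every list has the form $\ell_0x_1\cdots x_m$, where $\ell_0$ is old
or $\sy{nil}$, and $D(x_j)$ and $\sy{Free}(\ell_0x_1\cdots x_{j-1},x_j)$ hold for
all $j$. By (C9) and the first guard, the $x_j$ are distinct. So there are
finitely many lists, and (C8)--(C12) and (C16) add finitely many facts. By the
second guard, there is an $N$ such that every path of $\sy{Step}$ facts has length
less than $N$.

\emph{Levels.} Every $\sy{Lev}$ fact ends a sequence
$\sy{Lev}(u,t_0,z_0),\sy{Lev}(u,t_1,z_1),\dots$ with $t_{j+1}=t_j^+$. The first
fact is in $F$ or comes from (C12), and each later fact follows from its
predecessor by (C13) or (C14). There are finitely many first facts, and finitely
many choices at each step. So it suffices to bound the length of the sequence.

Let $\tau$ be the maximum of $\tau(v)$ over the input words of length less than
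$N$. Suppose that the sequence has more than $\tau+2N$ steps. Among any $N$
consecutive steps one uses (C14). Between two consecutive uses, the pointer
follows a $\sy{Step}$ path from $u$ to $\sy{end}$. Let $v$ be the word on one such
path. By (C15) and induction on $j$, level $t_j$ has numerals
$\sy{lo}(t_j)=i_0,i_1,\dots,i_j$ joined by $\sy{Succ}$. By (C16), (C17), and
induction on $r$, for $r+s\le j$ we have $\sy{cell}(i_r,i_s)=k_c$, where $c$ is the
state of cell $s$ at time $r$ on the input $v$. These equalities hold whether or
not the elements involved are distinct. Now choose $j\ge\tau$ such that the step
from $t_j$ uses (C14). Then $\sy{cell}(i_\tau,i_0)$ is $k_{\sy{yes}}$ or
$k_{\sy{no}}$. So the body of (C19) or of the third guard holds, a contradiction.

\emph{Numerals.} We now know that the function $t\mapsto t^+$ has finitely many
entries. It has no cycle, by the second guard. The numerals that (C15) adds for
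$t'$ are $\sy{lo}(t')$ and pairs formed from the numerals, $\sy{lo}$, and $\sy{hi}$
of elements $t$ with $t^+=t'$. By induction along this finite acyclic graph, (C15)
adds finitely many facts. Hence so do (C17) and (C18). \fin

We now show the correctness of $\Pi$. Let $\bA$ be an e-graph over $\Sigma$ with
$n$ elements, and put $\rho=n^K+\log\log T(n+1)$. For a plain set $w$ of literals
over $\bA$, we define the set $\sy{Loc}(w)$ of intended facts with world $w$.

$\bullet$ The lists are the sequences $x_1\cdots x_m$ such that
$\neg(x_j\approx x_i)\in w$ for $i<j$. Their members are distinct.
$\sy{Free}(\ell,y)$ holds if $\ell y$ is a list. The other facts of (C9)--(C11) and
(C16) are those that these clauses prescribe when $w\Vdash\lambda$ is read as
$\lambda\in w$.

$\bullet$ Suppose that the restriction of $w$ to a nonempty list is complete, with
code $v$ and first position $u$. Then there are levels $t_0=\sy{base}(u)$ and
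$t_{j+1}=t_j^+$. Level $t_j$ points to position number $j\bmod(|v|+1)$. It has
$N_j$ linearly ordered numerals, where $N_0=1$ and $N_{j+1}=N_j^2+1$. The last
level is the first one that points to $\sy{end}$ and has $N_j>\tau(v)$.

$\bullet$ On level $t_j$, the functions $\sy{ptr},\sy{lft},\sy{rgt}$ are as in
(C17), and $\sy{cell}$ tabulates the times $0,\dots,N_j-1$ of the automaton run on
$N_j$ cells with a border on both sides. The relation $\prec$ is the least one
satisfying (C18).

Different terms built with $\sy{nil}$, list extension, $\sy{pos}$, $\sy{end}$,
$\sy{base}$, ${}^+$, $\sy{lo}$, pairing, $\sy{out}$, and $k_c$ denote different
elements here.

\begin{lem}\label{loc}
Let $w$ be plain.

(a) $\sy{Loc}(w)$ satisfies (C8)--(C18), and no body of (C20) holds in it. The
body of (C19) holds in it if and only if the restriction of $w$ to some list has a
code in $\Lambda$.

(b) Suppose that an element $w'$ of $\bA_i$ satisfies $W(w')$, that
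$w'\Vdash\lambda$ for all $\lambda\in w$, and that $i\ge1$. Then after $O(\rho)$
more rounds all facts of $\sy{Loc}(w)$ hold with $w'$ as their world.
\end{lem}
\pr The right border cannot affect cell $0$ before time $N_j$. So the table of
each level shows the true states of cell $0$. This shows that (C14) applies at
every level pointing to $\sy{end}$ except the last. It also gives the assertions on
(C19) and the third guard. The rest of (a) is immediate from the definition.

The lists take $O(n)$ rounds, and (C10)--(C12) and (C16) take $O(n^K)$ rounds.
Suppose that a level and its numerals are present. One round adds all its
instances of (C17), and the congruence closure at the end of this round evaluates
the whole table. One more round creates the next level, if there is one, and
another creates its numerals. Since $N_j\ge2^{2^{j-1}}$ for $j\ge1$, a code has
$O(\rho)$ levels. The facts of (C18) take $O(\rho)$ further rounds. \fin

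\begin{lem}\label{correct}
Saturation of $\bA$ by $\Pi$ stops within $O(\rho)$ rounds. It identifies two
elements of $\bA$ if and only if they are $\cK$-equal.
\end{lem}
\pr Let $\bA^*$ be the quotient of $\bA$ by $\cK$-equality. It is an e-graph, and
it has the same homomorphisms into members of $\cK$ as $\bA$. We extend it to an
e-graph $\bM$ in which $D$ is the carrier of $\bA^*$. The worlds are $\bot$ and
the realizable sets of literals over $\bA^*$, with $o=\emptyset$. For realizable
$w$, let $w\lambda$ be $w\cup\{\lambda\}$ if this set is realizable, and $\bot$
otherwise. Add $\sy{Loc}(w)$ for every realizable $w$, with separate work elements
for different worlds. Add the facts required by (C7).

Clauses (C1)--(C7) hold in $\bM$ by the definition of realizability. In
particular, $\{\neg(x\approx y)\}$ is realizable for distinct elements $x,y$ of
$\bA^*$. The other clauses hold for $\bot$ by (C7). They hold for realizable
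worlds by Lemma~\ref{loc}(a), because restrictions of realizable sets are
satisfiable. So $\bM$ is a model and $\bA\le\bM$.

Now run $\Pi$ on $\bA$. There are $d=O(n^K)$ literals. For a set
$w=\{\lambda_1,\dots,\lambda_j\}$, listed in a fixed order, let
$[w]=o\lambda_1\cdots\lambda_j$. After $d+O(1)$ rounds all products of at most
$d+1$ literals are in $W$, and (C2) has been applied to them. Then
$[w]\lambda=[w\cup\{\lambda\}]$ for all $w$ and $\lambda$.

Let $w$ be complete and not realizable. We claim that $[w]=\bot$ after $O(\rho)$
rounds. We may assume that the literals of $w$ do not match the body of (C3) or
(C4). Then $w$ contains all literals $x\approx x$ and all entries of $\bA$, and $w$
is plain. Take a list $\ell$ that cannot be extended. For every $x$ there is a
member $x'$ of $\ell$ with $(x\approx x')\in w$. For members we choose $x'=x$. By
(C4), $\lambda(\bar x)\in w$ if and only if $\lambda(\bar x')\in w$. Since $\bA$ is
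an e-graph, it follows that the restriction of $w$ to $\ell$ is generated. If a map
$h$ satisfied this restriction, then $x\mapsto h(x')$ would be a homomorphism
realizing $w$. So the code of the restriction is in $\Lambda$. The claim follows
from Lemma~\ref{loc} and (C19).

By induction on the number of undecided literals, $d$ further rounds of (C5) give
$[w]=\bot$ for every set $w$ that is not realizable. Then (C6) identifies all
$\cK$-equal elements. Thus $\bA^*\le\bA_r$ for some $r=O(\rho)$. Apply the same
argument to $\bA^*$, and apply Lemma~\ref{loc}(b) to its realizable sets. This
gives $\bM\le(\bA^*)_{r'}$ for some $r'=O(\rho)$, where $w$ is mapped to $[w]$.
Hence $\bM\le\bA_{r+r'}$, and $\bA_{r+r'}\cong\bM$ by Lemma~\ref{conv}. \fin

\section{Uniformly halting systems for decidable word problems}\label{tes}

We now turn $\Pi$ into a variable preserving TES. Equations are applied in both
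directions, and we must keep the reverse direction from creating terms. We
therefore express a clause by equations whose right-hand sides contain their
left-hand sides.

First add to $\Pi$ the trivial clause $g(\bar x)=y\imp g(\bar x)=y$ for every
function symbol $g$. This does not affect Section~\ref{prog}. The alphabet
$\Delta$ consists of the function symbols of $\Pi$ and the following new symbols:

$\bullet$ $\hat g$ of rank $k+2$ for each function symbol $g$ of rank $k$,

$\bullet$ $\hat S$ of rank $k+1$ for each relation symbol $S$ with $k$ places,

$\bullet$ $\top$, $\pi$, $\iota$ of ranks $0$, $2$, $3$, and $\kappa$, whose rank is
the largest length of a body.

The \emph{body term} of a clause is $b=\kappa(b_1,\dots,b_m,\top,\dots,\top)$.
Here $b_j$ is $\hat g(\bar x,y,\top)$ or $\hat S(\bar x,\top)$, according to the
$j$th atom of the body. The \emph{head terms} are $\hat S(\bar t,b)$ for each head
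atom $S(\bar t)$, $\iota(s,t,b)$ for each head atom $s=t$, and
$\hat g(\bar t,g(\bar t),b)$ for each subterm $g(\bar t)$ of the head. The TES $E$
consists of the following equations.

\begin{itemize}
\item[(E1)] $x\approx\pi(x,\top)$.
\item[(E2)] $\pi(x,\iota(x,y,\top))\approx\pi(y,\iota(x,y,\top))$.
\item[(E3)] $\top\approx\kappa(\top,\dots,\top)$, and
$\kappa(\bar x)\approx\iota(x_j,\top,\kappa(\bar x))$ for each $j$.
\item[(E4)] $b\approx h$ for each clause, its body term $b$, and each of its head
terms $h$.
\end{itemize}

It is variable preserving. For $G,p,q$ over $\Sigma$, the GTES $\sy{Dec}(G,p,q)$
contains the \emph{declaration}
$$\hat f(t_1,\dots,t_k,f(t_1,\dots,t_k),\top)\approx\top$$
for each subterm $f(t_1,\dots,t_k)$ of $G,p,q$. The TRS $R$ makes the declarations
itself. It consists of $E\cup E^{-1}$ and, for $f\in\Sigma$, the rules
\begin{equation}\label{decl}
f(\bar x)\to\pi(f(\bar x),\hat f(\bar x,f(\bar x),\top)),\qquad
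\hat f(\bar x,y,\top)\to\top .
\end{equation}

\begin{lem}\label{unif}
Both $E$ and $R$ are uniformly halting.
\end{lem}
\pr Let $\bL$ be the limit under $E$ of any finite e-graph over $\Delta$. By (E1)
and (E2), $\iota(x,y,\top)=\top$ implies $x=y$ in $\bL$. So by (E3),
$\kappa(\bar x)=\top$ holds if and only if every $x_j$ is $\top$.

A \emph{record} is an entry of some $\hat g$ or $\hat S$ whose last argument is
$\top$. It is \emph{true} if its value is $\top$. Thus a body term has value $\top$
exactly when all its records are true. By the trivial clauses, a true record
$\hat g(\bar x,y,\top)$ implies $g(\bar x)=y$. Hence the true records are the facts
of a structure on the carrier of $\bL$. By (E4), this structure is a model of
$\Pi$.

A record that is not old was added by an instance $b\approx h$ of (E4). Its last
argument and its value are both the value of $b$. So it is true, and $b$ has value
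$\top$ in $\bL$. The records in $b$ are therefore true, and they were present
earlier. By induction on rounds, all true records lie in the closure of the old
true records. By Lemma~\ref{locfin}, there are finitely many records.

Every variable of a body term occurs in one of its records. So (E4) has finitely
many instances in $\bL$. Every entry of $\kappa$ is old or is
$\kappa(\top,\dots,\top)$, so (E3) has finitely many instances. Hence $\iota$ has
finitely many entries, and (E2) has finitely many instances. Equation (E1) adds no
element except $\top$. Thus $\bL$ is finite, and Lemma~\ref{conv} applies.

Now consider $R$. By induction on rounds, the first $k$ arguments of every entry
of $f$ or $\hat f$, where $f\in\Sigma$ has rank $k$, are old. A record of $\hat f$
that is not old has the form $\hat f(\bar x,f(\bar x),\top)$. So the rules
(\ref{decl}) have finitely many instances. We count their facts as old and repeat
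the argument. \fin

Let $\bB$ be an e-graph for the symbols of $\Pi$. We obtain the e-graph
$\widehat\bB$ over $\Delta$ as follows. Add a new element $\top$ and a true record
for every fact, and forget the relations. Then add the entry
$\kappa(\top,\dots,\top)=\top$, and the entries $\pi(x,\top)=x$ and
$\iota(x,x,\top)=\top$ for all elements $x$.

\begin{lem}\label{simul}
(a) If $\bB$ is a model of $\Pi$, then $\widehat\bB$ is a model of $R$.

(b) Let $\bB'$ arise from $\bB$ by one round of $\Pi$, and let
$\widehat\bB\le\bC$. Then $\widehat{\bB'}\le\bC_3$ for saturation by any TRS
containing $E\cup E^{-1}$.
\end{lem}
\pr (a) A body term is defined in $\widehat\bB$ exactly when the body holds in
$\bB$. Then it and all its head terms have value $\top$. A head term is defined
only if its body term is. The other equations and rules hold by construction.

(b) In the first round, (E4) gives the value $\top$ to the head terms of all
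instances that apply in $\bB$. In the second, (E1) and the trivial clauses add
$\pi(x,\top)=x$ and $\iota(x,x,\top)=\top$ for the values $x$ of the subterms of
these heads. In the third, (E2) imposes the equations of the heads. \fin

\begin{tet}\label{main}
For a class $\cK$ of $\Sigma$-algebras the following are equivalent.

(a) The uniform ground word problem of $\cK$ is decidable.

(b) There is a uniformly halting variable preserving TES $E$ over a larger
alphabet with the following property. For all $G,p,q$ over $\Sigma$, procedure
\PRO\ on $E\cup G\cup\sy{Dec}(G,p,q)$, $p$, $q$ outputs `yes' if
$G\models_\cK p\approx q$, and `no' otherwise.

(c) There is a uniformly halting TRS $R$ over a larger alphabet such that
saturation of any finite e-graph over $\Sigma$ identifies two of its elements if
and only if they are $\cK$-equal.

If the problem is solvable in time $T$, then $E$ and $R$ can be chosen so that the
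computations in (b) and (c) take $O(n^K+\log\log T(n+1))$ rounds. Here $n$ is the
number of elements of the input e-graph, and $K$ is any fixed integer that is at
least $2$ and exceeds all ranks in $\Sigma$.
\end{tet}
\pr Each of (b) and (c) gives a decision procedure. Assume (a), and take the
systems $E$ and $R$ constructed above. They are uniformly halting by
Lemma~\ref{unif}. Let $\bA$ be a finite e-graph over $\Sigma$. By
Lemma~\ref{correct}, $\Pi$ turns it into a model $\bM$ in $r=O(\rho)$ rounds.

Saturate $\bA$ by $R$. Two rounds of (\ref{decl}) give a true record for each
entry. After a bounded number of rounds, (E1), (E3), and the trivial clauses have
added the remaining facts of $\widehat\bA$. By Lemma~\ref{simul}(b), after $3r$
more rounds we have an e-graph $\bC\ge\widehat\bM$. By Lemmas~\ref{simul}(a)
and~\ref{conv}, $\bC\cong\widehat\bM$. This proves (c) with the stated bound.

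For (b), let $\bA=\bA(G,p,q)$, and saturate $\bA(p)$ by
$E\cup G\cup\sy{Dec}(G,p,q)$. The first round creates $\top$, the second applies all
declarations, and the third applies all equations of $G$. The e-graph
$\widehat\bM$ is a model of this TES. As before, saturation reaches it in $3r+O(1)$
rounds, and \PRO\ halts. Terms identified by saturation are convertible. Together
with Lemma~\ref{sym}(a), this shows that $p$ and $q$ are convertible if and only if
they have the same value in $\widehat\bM$. By Lemma~\ref{correct}, this means
$G\models_\cK p\approx q$. \fin

\begin{cor}\label{gwp}
Let $F$ be any TES with a decidable ground word problem. There is a uniformly
halting variable preserving TES $E$ over a larger alphabet such that \PRO\ on
$E\cup\sy{Dec}(\emptyset,p,q)$, $p$, $q$ decides whether
$p\leftrightarrow^*_Fq$.
\end{cor}
\pr Let $\cK$ consist of the algebra of ground terms modulo $F$. An e-graph has at
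most one homomorphism into it. We decide its existence and its kernel by choosing
a term for each element and solving finitely many instances of the ground word
problem. Now apply Theorem~\ref{main}. \fin

\begin{tet}\label{rounds}
Let $R$ be any TRS as in Theorem~\ref{main}(c). Suppose that it stops within
$r(n)\ge1$ rounds on the e-graphs over $\Sigma$ with at most $n$ elements. Then the
uniform ground word problem of $\cK$ is solvable in time $n^{2^{O(r(n))}}$ for
$n\ge2$. There is such a TRS with polynomial $r$ if and only if the problem is in
2-EXPTIME.
\end{tet}
\pr There is a constant $c$ such that one round turns an e-graph with at most $N$
elements, $N\ge2$, into one with at most $N^c$ elements. The round and the test for
being a model take time polynomial in $N$. So $r(n)$ rounds take time polynomial in
$n^{c^{r(n)}}$. The last assertion follows from this and Theorem~\ref{main}. \fin

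For instance, the uniform word problem of commutative semigroups is solvable in
exponential space \cite{mm}. So the class of Example~\ref{ac} has a uniformly
halting TRS that solves its problem in polynomially many rounds.

\section{The complexity of uniform halting}\label{hard}

A Fractran program is a finite list of positive fractions. It defines a partial
function $g$ on the positive integers: $g(x)$ is the product of $x$ and the first
fraction for which this product is an integer. The program \emph{always halts} if
the sequence $x,g(x),g(g(x)),\dots$ is finite for every $x\ge1$.

\begin{prop}\label{frac}{\rm\cite{egh}}
The set of Fractran programs that always halt is $\Pi^0_2$-complete.
\end{prop}

Fix a Fractran program, and let $P$ be the product of its denominators. Let $J$ be
the set of those $i\in\{1,\dots,P\}$ for which $g(i)$ is defined. For $k\ge0$ and
$1\le i\le P$, the value $g(Pk+i)$ is defined exactly when $i\in J$, and then
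$$g(Pk+i)=\alpha_ik+\beta_i$$
with positive integers $\alpha_i,\beta_i$.

We use a constant $\$$ and the following unary symbols: the \emph{arrows}
$a,\bar a,t_i,\bar t_i$, the \emph{marks} $s,e,m,n_i$, where $i\in J$, and a symbol
$h$ that will occur in no equation. We put $\bar{\bar c}=c$. We view an e-graph as
a graph with labelled edges, and write $y\cdot u$ for the result of applying the
letters of the word $u$ to $y$ from left to right. An edge $y\cdot c=y'$ is
\emph{proper} if $c$ is an arrow and $y'\cdot\bar c=y$, or if $c$ is a mark and
$y'=y$. In the second case $y$ \emph{carries} $c$.

Let $(u;v)$ denote the equation $x\cdot u\approx x\cdot uv$. It holds in both
directions exactly when $v$ labels a closed path at the endpoint of every $u$-path.
For $v=c_1\cdots c_k$, the \emph{instruction} $u\triangleright v$ is the following
set of equations. It contains $(u;v)$. For each $j$ it contains
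$(uc_1\cdots c_{j-1};c_j\bar c_j)$ if $c_j$ is an arrow, and
$(uc_1\cdots c_{j-1};c_j)$ if $c_j$ is a mark. So the instruction says that $v$
labels a closed path of proper edges at the endpoint of every $u$-path. Its
equations add only edges of this closed path and their reverses.

The TES $E_g$ consists of the following, for all $i\in J$.
\begin{itemize}
\item[(I1)] $s\triangleright m$.
\item[(I2)] $m\,a^P\triangleright m$.
\item[(I3)] $m\,a^i\,e\ \triangleright\
\bar a^i\,n_i\,t_i\,a^{\beta_i}\,e\,\bar a^{\beta_i}\,\bar t_i\,a^i$.
\item[(I4)] $n_i\,\bar a^P\,m\ \triangleright\
n_i\,t_i\,a^{\alpha_i}\,\bar t_i\,\bar a^P$.
\item[(I5)] $n_i\,s\ \triangleright\ t_i\,s\,\bar t_i$.
\item[(I6)] $(s\bar a;c)$ and $(ea;c)$ for every arrow or mark $c$.
\end{itemize}

A \emph{segment} of length $x$ is a path of $x$ proper $a$-edges from an element
carrying $s$ to an element carrying $e$.

\begin{lem}\label{step}
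Suppose that a model of $E_g$ has a segment $y_0,\dots,y_x$, where $x=Pk+i$ and
$i\in J$. Then it has a segment of length $g(x)$ starting at $y_0\cdot t_i$.
\end{lem}
\pr By (I1) and (I2), the elements $y_0,y_P,\dots,y_{Pk}$ carry $m$. By (I3),
$y_{Pk}$ carries $n_i$, and $\beta_i$ proper $a$-edges lead from
$y_{Pk}\cdot t_i$ to an element carrying $e$. By (I4), for $j=k-1,\dots,0$ the
element $y_{Pj}$ carries $n_i$, and $\alpha_i$ proper $a$-edges lead from
$y_{Pj}\cdot t_i$ to $y_{P(j+1)}\cdot t_i$. By (I5), $y_0\cdot t_i$ carries $s$.
\fin

\begin{exa}{\em
For the program $3/2$ we have $P=2$, $J=\{2\}$, and $\alpha_2=\beta_2=3$.
Saturation of a segment of length $4$ adds segments of lengths $6$ and $9$, and
stops. On a cycle of proper $a$-edges in which some element carries $s$, the
equations (I6) collapse the cycle to a point.
\hfill$\Box$}
\end{exa}

\begin{lem}\label{diverge}
If the Fractran program does not always halt, then \PRO\ does not halt on
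$E_g\cup G,p,q$ for some GTES $G$ and ground terms $p,q$.
\end{lem}
\pr Let $x_0,x_1,\dots$ be an infinite run, with $x_j=Pk_j+i_j$ and $i_j\in J$.
Take pairwise disjoint segments of these lengths, with positions numbered from
$0$. In segment $j$, put $m$ on all multiples of $P$. For $0\le l\le k_j$, put
$n_{i_j}$ on position $Pl$, and join it by a proper $t_{i_j}$-edge to position
$\alpha_{i_j}l$ of segment $j+1$. Let $\$$ be the start of segment $0$. Add two new
elements as the values of $p=\$\cdot h$ and $q=\$\cdot hh$.

The resulting e-graph $\bM$ is a model of $E_g$. Indeed, (I3) applies in segment
$j$ only with $i=i_j$, the paths required by (I1)--(I5) are present, and (I6)
applies nowhere. Let $G$ contain $\$\cdot a^lc\approx\$\cdot a^{l'}$ for each edge
of segment $0$ from $l$ to $l'$ with label $c\in\{a,\bar a,s,e\}$. Then $\bM$ is a
model of $G$ as well. By Lemma~\ref{sym}(a), $p$ and $q$ are not convertible.

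The limit of $\bA(p)$ under $E_g\cup G$ contains a segment of length $x_0$ starting
at $\$$. By Lemma~\ref{step}, all terms $\$\cdot t_{i_0}\cdots t_{i_j}$ are defined
in it. They have distinct values in $\bM$, so the limit is infinite. The same holds
for $q$. \fin

\begin{lem}\label{halts}
If the Fractran program always halts, then $E_g$ is uniformly halting.
\end{lem}
\pr Let $\bL$ be the limit of any finite e-graph. Every edge of $\bL$ is old or
proper. A \emph{sink} is an element with a loop for every arrow and mark. A proper
edge with a sink at either end is a loop. The equations (I6) apply only at sinks,
and an instruction applied at a sink adds no element.

An \emph{event} is an instruction $u\triangleright v$ together with the endpoint $y$
of a $u$-path, where $y$ is not a sink. Its \emph{track} is the closed $v$-path at
$y$, and it contains no sink. An event is \emph{exceptional} if some $u$-path to $y$
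uses an old edge, and \emph{ordinary} otherwise. There are finitely many exceptional
events, since $y$ is determined by the old edge and a suffix of $u$. Let $F$ be the
finite set consisting of the old elements and the elements on their tracks. The
$u$-paths of an ordinary event consist of proper edges.

A \emph{row} is a connected component of the non-sinks under proper $a$-edges. An
element has at most one incoming and one outgoing proper $a$-edge. So a row is a
finite cycle or an interval of the integers, with $a$ pointing to the right. By
(I6), only the left end of a row can carry $s$, and only the right end can carry
$e$.

A mark on a non-sink outside $F$ was first added by an ordinary event, whose
$u$-path was present earlier. Induction on rounds gives the following for each row.

(i) An element carrying $m$ lies a multiple of $P$ steps, possibly none, to the
right of an element that is in $F$ or carries $s$.

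(ii) An element carrying some $n_i$ lies at or to the left of an element that is in
$F$ or carries $e$.

(iii) An element outside $F$ that carries some $n_i$ also carries $m$.

Hence in each row only finitely many elements carry a mark $n_i$. So each row has
finitely many ordinary events of types (I3)--(I5). The other rows that meet their
tracks are the \emph{children} of the row. There are finitely many of them.

Events of types (I1) and (I2) add no elements. Consider a row disjoint from $F$,
and one of its earliest elements. This element was added by an ordinary event of
type (I3)--(I5) at a still earlier element. So the row is a child of a row that
appeared earlier. Choose one such parent. We obtain a finitely branching forest
whose roots are the finitely many rows meeting $F$. If there are infinitely many
rows, then K\"onig's lemma gives an infinite sequence of rows disjoint from $F$,
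each a child of the preceding one.

Consider a row of this sequence. It has a child, so it contains some mark $n_i$. By
(i)--(iii), its ends carry $s$ and $e$, and $m$ occurs only at multiples of $P$. Let
its length be $x=Pk+i$ with $1\le i\le P$. In this row (I3) can apply only with this
$i$. Every mark $n_{i'}$ in it goes back to (I3) through applications of (I4). Hence
$i\in J$, and the events of types (I3)--(I5) in the row are exactly those in the
proof of Lemma~\ref{step}. Their tracks lie in the row and in a segment of length
$g(x)$. This segment is a whole row, since its ends carry $s$ and $e$. So it is the
only child. The lengths of the rows in our sequence therefore form an infinite run
of the Fractran program, a contradiction.

Thus there are finitely many rows, and finitely many events of types (I3)--(I5).
Every element outside $F$ lies on one of their tracks. So $\bL$ is finite. \fin

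\begin{tet}\label{pi2}
Uniform halting of TRSs is $\Pi^0_2$-complete. For variable preserving TESs $E$
over a given alphabet of unary symbols and one constant, each of the following
properties is $\Pi^0_2$-complete.

(a) $E$ is uniformly halting.

(b) \PRO\ halts on $E\cup G,p,q$ for every GTES $G$ and all ground terms $p,q$.
\end{tet}
\pr Each property says that an effective procedure halts on every finite input, so
it is in $\Pi^0_2$. By Lemmas~\ref{halts}, \ref{sym}(b), and~\ref{diverge}, each of
(a) and (b) holds for $E_g$ if and only if the Fractran program always halts. Now
apply Proposition~\ref{frac}. For TRSs, take $E_g\cup E_g^{-1}$. \fin

\begin{cor}\label{nobound}
For every computable function $f$ there is a uniformly halting TES over unary
symbols and one constant whose number of rounds on e-graphs with $n$ elements is
not $O(f(n))$.
\end{cor}
\pr Otherwise such a TES would be uniformly halting if and only if there is a $C$
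such that saturation stops within $Cf(n)+C$ rounds on every e-graph with $n$
elements, for all $n$. This condition is in $\Sigma^0_2$, contrary to
Theorem~\ref{pi2}. \fin

\section{Comparison with the chase and with completion}\label{comp}

Suciu, Wang, and Zhang \cite{swz} place equality saturation between two procedures
of database theory, the Skolem chase and the standard chase. They prove that
termination on one e-graph is $\Sigma^0_1$-complete, and that termination on all
terms is $\Pi^0_2$-complete. A term has no cycles and no identifications. The work
in Lemma~\ref{halts} lies in dealing with these.

For existential rules without equality, termination of the Skolem chase on all
inputs reduces to its termination on one critical input, and implies a polynomial
bound \cite{mar}. That property is $\Sigma^0_1$-complete \cite{gm}.
Theorem~\ref{pi2} and Corollary~\ref{nobound} show that equality saturation behaves
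differently. There is no computable choice of a finite critical e-graph, and no
recursively enumerable family of sufficient conditions covers all uniformly halting
systems. Grahne and Onet \cite{go} obtained $\Pi^0_2$-completeness for the standard
chase with a denial constraint. The equations (I6) play the role of such a
constraint.

Bourgaux et al.\ \cite{bckrt}, building on Rudolph and Thomazo \cite{rt}, proved
that existential rules with an always terminating standard chase express all
decidable queries that are closed under homomorphisms. From these papers we took the
plan of running a machine on every guess of an order and of the missing negative
information. The standard chase skips a rule whose head already has a witness, and
their termination proof uses this, through the emergency brake of \cite{kmr}.
Saturation has no such test. We collapse refuted worlds instead, and we need the
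further work of Section~\ref{tes} to make all rules reversible.

Repeated squaring of a linear order is used for the chase by Cal\`{\i}, Gottlob,
and Pieris \cite{cgp}. That congruence closure can evaluate circuits goes back to
Kozen \cite{koz}. Our bound on the number of rounds combines these two devices.
Keeping all facts of a program in one class of an e-graph follows the simulation of
the Skolem chase in \cite{swz}.

The Knuth-Bendix completion procedure looks for a finite convergent TRS, and some
decidable theories have none \cite{squ}. Bergstra and Tucker \cite{bt} showed that
with auxiliary symbols every computable algebra generated by its constants has a
finite specification that is convergent on ground terms. Corollary~\ref{gwp} is a
counterpart of this result for \PRO. Theorem~\ref{main} goes further in one respect:
when the uniform problem is decidable, the same TES serves for every set of ground
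hypotheses.

\section{Conclusion}\label{concl}

We showed that, with auxiliary symbols and declarations, \PRO\ becomes a decision
procedure for every decidable uniform ground word problem. For TRSs, polynomially
many rounds correspond exactly to doubly exponential time. We also showed that
uniform halting is $\Pi^0_2$-complete.

The systems of Section~\ref{tes} are not meant for practical use. Their number of
rounds is small, but their e-graphs can be exponentially large even for easy
theories. They also repeat variables within one side of an equation. We leave the
following questions open.

\begin{ques}
Which uniform ground word problems are solved by uniformly halting systems whose
e-graphs stay of polynomial size?
\end{ques}

\begin{ques}
Does Theorem~\ref{main} hold with linear equations?
\end{ques}

\begin{ques}
Is uniform halting decidable for a single equation between unary terms?
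\end{ques}

\begin{thebibliography}{99}

\bibitem{baanip} F. Baader and T. Nipkow, \emph{Term Rewriting and All That},
Cambridge University Press, 1998.

\bibitem{bt} J. A. Bergstra and J. V. Tucker, Equational specifications, complete
term rewriting systems, and computable and semicomputable algebras,
\emph{J. ACM} 42 (1995), 1194--1230.

\bibitem{bckrt} C. Bourgaux, D. Carral, M. Kr\"otzsch, S. Rudolph, and M. Thomazo,
Capturing homomorphism-closed decidable queries with existential rules,
\emph{Proc. KR 2021}.

\bibitem{cgp} A. Cal\`{\i}, G. Gottlob, and A. Pieris, Towards more expressive
ontology languages: the query answering problem, \emph{Artificial Intelligence}
193 (2012), 87--128.

\bibitem{egh} J. Endrullis, C. Grabmayer, and D. Hendriks, Complexity of Fractran
and productivity, \emph{Proc. CADE 2009}.

\bibitem{gm} T. Gogacz and J. Marcinkowski, All-instances termination of chase is
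undecidable, \emph{Proc. ICALP 2014}.

\bibitem{go} G. Grahne and A. Onet, Anatomy of the chase, \emph{Fundamenta
Informaticae} 157 (2018), 221--270.

\bibitem{koz} D. Kozen, Complexity of finitely presented algebras,
\emph{Proc. STOC 1977}.

\bibitem{kmr} M. Kr\"otzsch, M. Marx, and S. Rudolph, The power of the terminating
chase, \emph{Proc. ICDT 2019}.

\bibitem{mar} B. Marnette, Generalized schema-mappings: from termination to
tractability, \emph{Proc. PODS 2009}.

\bibitem{mm} E. W. Mayr and A. R. Meyer, The complexity of the word problems for
commutative semigroups and polynomial ideals, \emph{Advances in Mathematics} 46
(1982), 305--329.

\bibitem{rt} S. Rudolph and M. Thomazo, Characterization of the expressivity of
existential rule queries, \emph{Proc. IJCAI 2015}.

\bibitem{sny} W. Snyder, A fast algorithm for generating reduced ground rewriting
systems from a set of ground equations, \emph{J. Symbolic Computation} 15 (1993),
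415--450.

\bibitem{squ} C. C. Squier, Word problems and a homological finiteness condition
for monoids, \emph{J. Pure and Applied Algebra} 49 (1987), 201--217.

\bibitem{swz} D. Suciu, Y. R. Wang, and Y. Zhang, Semantic foundations of equality
saturation, \emph{Proc. ICDT 2025}; arXiv:2501.02413.

\bibitem{tstl} R. Tate, M. Stepp, Z. Tatlock, and S. Lerner, Equality saturation: a
new approach to optimization, \emph{Proc. POPL 2009}.

\bibitem{vag} S. V\'agv\"olgyi, On ground word problem of term equation systems,
arXiv preprint, February 2009.

\end{thebibliography}

\end{document}
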